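# Sparsity Does Not Shorten the Messages of Stable Anonymous Linear Solvers on Arbitrary Directed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of agents is to solve an equation $Ax=b$ with a unique solution $x^*\in\mathbb R^n$. Agent $i$ knows some rows $[A_i\ b_i]$ and needs only those entries of $x^*$ which occur in them. We consider linear time-invariant algorithms of arbitrary order whose gains depend only on an agent's own coefficients and on which unknowns its neighbors use. The algorithm must be asymptotically stable and exact on every strongly connected directed network, of any size, in which the users of each unknown are strongly connected among themselves. We prove that for every connected sparsity pattern, including the bidiagonal one, each agent which uses at least two unknowns must broadcast $n$ numbers per step. In the worst case over its neighborhoods, it must also store $n-\operatorname{rank}A_i$ numbers. The projection-consensus algorithm of Mou, Liu and Morse, which ignores sparsity, attains both bounds. With periodic gains the exact communication cost is $n$ numbers per period.

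**Keywords:** Distributed Algorithms; Sparse Linear Equations; Directed Graphs; Lower Bounds.

## 1. Motivations

Suppose the rows of a linear equation $Ax=b$ in $n$ unknowns are divided among $m$ agents, each of which hears only its neighbors. The projection-consensus algorithm of Mou, Liu and Morse [2] solves the equation on every strongly connected directed graph. It needs no step size, agent labels, out-degrees or bound on $m$. However, every agent transmits $n$ numbers at every step, even if its own equation has only two unknowns.

Mou, Lin, Wang, Fullmer and Morse [1] proposed that each agent keep and transmit only the unknowns which appear in its own rows. Assuming that the users of each unknown are connected among themselves, they proved exponential convergence for fixed bidirectional graphs, and for time-varying graphs with doubly stochastic weights. The algorithm of [2] needs neither restriction. It is natural to ask whether a better design could keep both the short messages of [1] and the generality of [2].

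Later work has reduced communication in several ways. Sparsity is exploited in [3] for a class of directed graphs, in [4] for matrices with Laplacian sparsity, and in [5] with undirected graphs or column-stochastic weights. Other algorithms keep a full estimate and send one piece or projection of it at a time [3, 6, 7]. Optimization over time-varying directed networks without out-degrees is achieved in [8], using agent labels and $m$ additional numbers per message.

The negative results we know of do not answer the question. An example in [2, Section V] shows that weighting different entries differently can destabilize projection consensus, and Chazan and Miranker [9] characterize when a given linear iteration tolerates arbitrary delays. Both concern particular iterations. Hendrickx and Tsitsiklis [10] show that anonymous broadcast networks cannot compute quantities, such as averages, which depend on the multiplicities of the inputs. The solution of $Ax=b$ does not depend on these. The communication bounds of [11] count the total number of bits in coordinator and blackboard models.

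This paper answers the question for all stable linear algorithms which, like that of [2], have no information about the network beyond an agent's own incoming links. For every connected sparsity pattern, the least possible message length of an agent with two or more unknowns is exactly $n$. No choice of weights, preconditioning, momentum or auxiliary variables saves a single number. The obstruction is not a lack of channel capacity, because the networks considered are connected well enough to carry the short messages of [1]. It comes from stability.

The proof uses several known tools. Graph coverings have been applied to anonymous networks since Angluin [12], and we build them from voltage assignments [13]. Hurwitz's theorem is used as in the theory of stable polynomials [14]. The invariant convex sets follow the idea behind the norm construction of Rota and Strang [15].

Section 2 states the problem and Section 3 defines the class of algorithms. Section 4 gives the main theorems, and Section 5 applies them to reduced-state and to smooth nonlinear algorithms. Section 6 discusses their scope. The proofs are completed in Section 7.

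*Notation:* Let $\mathbf n=\{1,\dots,n\}$, where $n\ge2$. The *support* of a matrix with $n$ columns is the set of indices of its nonzero columns. For $Q\subset\mathbf n$, $E_Q$ consists of the rows of the identity indexed by $Q$, and $x|_Q=E_Qx$. We write $M'$ for the transpose, $M^+$ for the pseudoinverse and $\rho(M)$ for the spectral radius. Two sets *meet* if their intersection is nonempty.

## 2. Problem Formulation

A *sparsity pattern* is a family $\mathcal P$ of nonempty subsets of $\mathbf n$ which contains all singletons and is closed under taking nonempty subsets. It is *connected* if its two-element members are the edges of a connected graph on $\mathbf n$. For example, the *bidiagonal pattern* consists of the singletons and the sets $\{k,k+1\}$. The pattern is fixed and known to the designer.

A *network* consists of $m>1$ agents and a directed graph $\mathbb N$ on them. An arc from $j$ to $i$ means that $j$ is a neighbor of $i$, so that $i$ receives the broadcasts of $j$. We omit self-arcs, since an agent always has its own state. Agent $i$ holds a matrix $A_i$ with support $R_i\in\mathcal P$ and the vector $b_i=A_ix^*$. Let $A$ be the stack of the $A_i$. There is no relation between $m$ and $n$, and equations may be repeated.

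We say that agent $i$ *uses* unknown $k$ if $k\in R_i$. Let $\mathbb N_k$ be the subgraph induced by the users of $k$. The network is *admissible* if $A$ has full column rank and $\mathbb N,\mathbb N_1,\dots,\mathbb N_n$ are all strongly connected. Thus an admissible network has both the global connectivity assumed in [2] and the local connectivity assumed in [1].

**Problem 1:** Among the algorithms of Section 3 which enable each agent $i$ to compute $x^*|_{R_i}$ on every admissible network, find the smallest possible message length and state dimension.

## 3. The Algorithms

Each agent lists its neighbors in an arbitrary order $j_1,\dots,j_\delta$. Its *role* is
$$\sigma=(A_i;\,R_{j_1},\dots,R_{j_\delta}).$$
We call the positions in this list *slots*, and $R_{j_s}$ the *label* of slot $s$. The support of the role is that of $A_i$.

A *linear algorithm* specifies a message length $p_R$ for each $R\in\mathcal P$. For each role $\sigma$ it specifies a state dimension $d_\sigma$ and real matrices $F,G_s,B,L,J,C,D$. An agent $i$ with role $\sigma$ runs
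$$
\begin{aligned}
z_i(t+1)&=Fz_i(t)+\sum_{s=1}^{\delta}G_su_{j_s}(t)+Bb_i,\\
u_i(t)&=Lz_i(t)+Jb_i,\\
\hat x_i(t)&=Cz_i(t)+Db_i .
\end{aligned}\tag{1}
$$
Here $z_i\in\mathbb R^{d_\sigma}$ is the state, $u_i\in\mathbb R^{p_{R_i}}$ is the broadcast message, and $\hat x_i$ is the estimate. The dependence of the matrices on the role is arbitrary. In particular, an agent may keep separate memory for each neighbor.

The algorithm is *valid* if the following hold on every admissible network, for every ordering of the neighbors and every initial state.

* **Stability:** if $b=0$, then $z_i(t)\to0$ for all $i$.
* **Exactness:** if $b=Ax^*$, then $\hat x_i(t)\to x^*|_{R_i}$ for all $i$.

A private constraint on the initial estimate, as in [1, 2], is accommodated by the choice of state coordinates. For instance, let the columns of $K_i$ be an orthonormal basis of $\ker A_i$. The algorithm of [2] is
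$$
u_i=K_iz_i+A_i^+b_i,\qquad
z_i(t+1)=\frac{1}{1+\delta}K_i'\Big(u_i(t)+\sum_{s=1}^\delta u_{j_s}(t)\Big),\qquad
\hat x_i=u_i|_{R_i}. \tag{2}
$$
By [2, Theorem 1], if $\mathbb N$ is strongly connected and $Ax=b$ is solvable, then all $u_i(t)$ converge exponentially fast to the same solution. Hence (2) is valid for every pattern. Its messages have length $n$ and its states have dimension $n-\operatorname{rank}A_i$.

## 4. Main Result

### 4.1. Time-invariant Gains

Call a role *proper* if some slot is labelled with the role's own support. The last such slot is its *own slot*.

**Theorem 1.** *Let $\mathcal P$ be a connected sparsity pattern, and let $R\in\mathcal P$ have at least two elements. Every valid linear algorithm satisfies*
$$p_R\ge n .$$
*It also satisfies $d_\sigma\ge n-\operatorname{rank}M$ for every proper role $\sigma=(M;Q_1,\dots,Q_\delta)$ with support $R$. Algorithm (2) attains all of these bounds simultaneously.*

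Fix a valid algorithm. Lemma 2 in Section 7 shows that $I-F$ is invertible for every proper role. In steady state, an agent with such a role therefore obeys
$$
u_i=\sum_sT_su_{j_s}+Hb_i,\qquad \hat x_i=\sum_sO_su_{j_s}+O_0b_i. \tag{3}
$$
Here $T_s=L(I-F)^{-1}G_s$ and $H=L(I-F)^{-1}B+J$. The matrices $O_s$ and $O_0$ are defined in the same way with $C,D$ in place of $L,J$.

Steady-state messages may depend on the network. The first proposition factors out this dependence and leaves one linear encoding of the solution for each support.

**Proposition 1.** *Let $\mathcal S$ be a finite set of proper roles in which every $Q\in\mathcal P$ occurs as a support. There are subspaces $\mathcal K_Q\subset\mathbb R^{p_Q}$ and linear maps*
$$Z_Q:\mathbb R^n\to V_Q:=\mathbb R^{p_Q}/\mathcal K_Q$$
*with the following properties. For each $\sigma=(M;Q_1,\dots,Q_\delta)\in\mathcal S$ with support $Q$, one has $T_s\mathcal K_{Q_s}\subset\mathcal K_Q$ and $O_s\mathcal K_{Q_s}=0$. The induced maps, denoted by the same letters, satisfy*
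$$
Z_Qx=\sum_sT_sZ_{Q_s}x+HMx,\qquad
x|_Q=\sum_sO_sZ_{Q_s}x+O_0Mx \tag{4}
$$
*for all $x\in\mathbb R^n$. Moreover, $\operatorname{rank}Z_Q\le\min\{p_Q,\ d_\sigma+\operatorname{rank}M\}$.*

We next choose the roles on which to test the algorithm. Since $R$ is a clique in the graph of $\mathcal P$, that graph has a spanning tree which contains a spanning tree of $R$. From now on, an *edge* means an edge of this tree. A *link* is an edge or the set $R$.

An edge $\{k,l\}$ with $k<l$ has four *test rows*,
$$x\mapsto x_l-cx_k,\qquad c\in\{1,2,3,4\}.$$
A *test matrix* for a link $f$ consists of one test row for each edge contained in $f$. A *test role* is a role $(M;g,f)$, where $g$ and $f$ are links which meet, possibly with $g=f$, and $M$ is a test matrix for $f$. There are finitely many test roles, and in each of them the second slot is the own slot.

**Proposition 2.** *If $\mathcal S$ contains all test roles, then $Z_f$ is injective for every link $f$.*

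To obtain Theorem 1, let $\mathcal S$ consist of $\sigma$, the test roles, and the roles $(E_Q;Q)$ for $Q\in\mathcal P$. Proposition 2 gives $\operatorname{rank}Z_R=n$, and Proposition 1 then gives both bounds.

The idea behind Proposition 2 is as follows. If some encoding loses a direction $\xi$, then the network can shift an error along $\xi$, in either sense, by routing it through suitable equations. An agent which reacts to its residual can then be made to enlarge the error. Stability therefore forces one component of the error to be insensitive to the residual, and this contradicts exactness.

### 4.2. Periodic Gains

Sending one entry at a time, as in [3], requires time-varying gains. Call an algorithm *$\tau$-periodic* if the matrices in (1) and the message lengths may also depend on $t$ modulo $\tau$. Validity is defined as before.

**Theorem 2.** *Let $\mathcal P$ be connected. In a valid $\tau$-periodic linear algorithm, every agent which uses at least two unknowns broadcasts at least $n$ numbers per period. For each $\tau$ there is a valid $\tau$-periodic algorithm which broadcasts exactly $n$ numbers per period and at most $\lceil n/\tau\rceil$ per step.*

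In particular, scalar messages require a period of at least $n$, however sparse the equations are.

## 5. Applications

### 5.1. Reduced-State Projection Consensus

In the algorithm of [1], an agent averages each of its unknowns over the neighbors which use it, and then projects onto the solution set of its own equation. If the weights are determined by the agent's role, this is a linear algorithm with $p_R=|R|$. Its estimates determine its state, so exactness implies stability. Theorem 1 gives the following.

**Corollary 1.** *Let $n\ge3$ and let $\mathcal P$ be the bidiagonal pattern. For every rule which selects the weights in [1] from an agent's role, there are a fixed admissible network and initial estimates satisfying the private equations for which the estimates fail to converge to the solution.*

Constant graph sequences are special cases of time-varying ones. Hence the doubly stochastic hypothesis of [1, Theorem 2] cannot be dropped. By Theorem 1, replacing the update by any other stable rule of the form (1) with shortened messages does not help.

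### 5.2. Smooth Nonlinear Algorithms

Replace the three right-hand sides of (1) by continuously differentiable functions of the same arguments. Assume that these functions depend only on the role and vanish when all their arguments vanish.

**Corollary 2.** *Let $\mathcal P$ be connected. Suppose that on every admissible network the zero state is locally exponentially stable when $b=0$, and that $\hat x_i(t)\to x^*|_{R_i}$ whenever $x^*$ and the initial state are sufficiently small. Then both lower bounds of Theorem 1 hold.*

**Proof.** The Jacobians at zero define a linear algorithm with the same dimensions. On an admissible network, local exponential stability implies that its closed-loop matrix has spectral radius less than one. By the implicit function theorem, the nonlinear system has a differentiable family of equilibria $z(x^*)$ with $z(0)=0$. For small $x^*$, the estimates at these equilibria equal $x^*|_{R_i}$. Differentiating at $x^*=0$ shows that the linear algorithm is exact. It is therefore valid, and Theorem 1 applies. ∎

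## 6. Conclusion

Among stable anonymous linear time-invariant algorithms which work on all admissible directed networks, projection consensus has the least possible message length and worst-case state dimension. This holds for every connected sparsity pattern and every agent with at least two unknowns. Periodic gains can spread the $n$ numbers over a period but cannot reduce their total.

The proof uses networks of unbounded size with repeated equations. It does not cover gains which depend on agent labels, out-degrees, neighbors' coefficients or a bound on $m$. Nor does it cover aperiodic or nonsmooth rules, or algorithms which rely on initializing a network-wide conserved quantity. We do not know how the least message length behaves when a bound on $m$ is given.

## 7. Appendix

We use two standard facts.

* **Trace test.** If the sequence $\operatorname{tr}Y^t$ is bounded, then $\rho(Y)\le1$. Indeed, $\sum_{t\ge0}\zeta^t\operatorname{tr}Y^t=\sum_\lambda(1-\lambda\zeta)^{-1}$, with $\lambda$ running over the eigenvalues, then has no pole in $|\zeta|<1$.
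* **Hurwitz's theorem.** On a connected open subset of $\mathbb C^N$, a locally uniform limit of zero-free holomorphic functions is zero-free or identically zero.

A *wiring* is a finite set of agents with proper roles, in which each slot is either *open* or fed by an agent whose support is the slot's label. An agent may feed its own slots, and it may feed several slots of another agent. The graph of a wiring has an arc from $j$ to $i$ for each slot of $i$ fed by $j$. A wiring is *admissible* if it has no open slots and satisfies the rank and connectivity conditions of Section 2. Equations (1) make sense on any such wiring.

**Lemma 1.** *Consider an admissible wiring.*

*(a) Multiply the message entering each slot $\alpha$ by a complex weight $w_\alpha$, where either $|w_\alpha|<1$ or $w_\alpha=1$. If $b=0$, the only complex steady state is zero.*

*(b) If all weights are $1$ and $b=Ax$, there is a unique steady state. It is linear in $x$, and its estimates are $\hat x_i=x|_{R_i}$.*

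**Proof of Lemma 1:** For $b=0$, write the weighted system as $z(t+1)=\Phi(w)z(t)$. The matrix $\Phi(w)$ is polynomial in $w$.

On the torus where all $|w_\alpha|=1$, consider the points whose coordinates are distinct and whose product along every simple directed cycle, including every loop, differs from $1$. They form an open dense set. The points of this set whose coordinates are all $q$th roots of unity, for some prime $q$, are still dense. Fix such a point and write $w_\alpha=\omega^{\gamma_\alpha}$, where $\omega$ is a primitive $q$th root of unity.

Form a network with agents $(i,r)$, $r\in\mathbb Z_q$, where $(i,r)$ holds $A_i$. If slot $\alpha$ of $i$ is fed by $j$, let the corresponding neighbor of $(i,r)$ be $(j,r+\gamma_\alpha)$. The neighbors of $(i,r)$ are distinct and differ from $(i,r)$. So this is a network in the sense of Section 2, and $(i,r)$ has the same role as $i$.

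This network is admissible. In the wiring, each of $\mathbb N,\mathbb N_1,\dots,\mathbb N_n$ is strongly connected and contains a simple cycle, which can be found by following own slots. Going around that cycle changes $r$ by a nonzero element of $\mathbb Z_q$, and this element generates $\mathbb Z_q$. Hence each of the corresponding graphs of the network is strongly connected.

The states of the form $z_{(i,r)}=\omega^rz_i$ form an invariant subspace, on which the dynamics is $\Phi(w)$. Stability gives $\rho(\Phi(w))<1$. The states $z_{(i,r)}=z_i$ show in the same way that $\rho(\Phi(\mathbf 1))<1$, where $\mathbf 1$ is the vector of ones.

Thus the unweighted wiring has a unique steady state, which is linear in $x$. Copying it to every $r$ gives a steady state of the network, whose estimates must be exact. This proves (b).

For every $t$, the polynomial $\operatorname{tr}\Phi(w)^t$ is bounded in modulus by the size of $\Phi$ on a dense subset of the torus. By continuity and the maximum principle, the bound holds on the closed polydisc. The trace test gives $\rho(\Phi(w))\le1$ there.

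Now fix some coordinates at $1$ and let the others range over the open unit disc. For $\lambda>1$, the function $\det(\lambda I-\Phi(w))$ has no zeros on this domain. Its limit as $\lambda\downarrow1$ is the polynomial $\det(I-\Phi(w))$ in the free coordinates. This polynomial is not identically zero, because it is nonzero at $\mathbf 1$. By Hurwitz's theorem it has no zeros on the domain. This proves (a). ∎

**Lemma 2.** *Suppose that, from every agent of a wiring, following own slots backwards leads to an open slot. Then the wiring can be made admissible by adding new agents and letting them feed the open slots. Consequently, $I-F$ is invertible for every proper role.*

**Proof of Lemma 2:** For each $Q\in\mathcal P$, add an agent with matrix $E_Q$. Give it one slot for each old or new agent, including itself. Let it feed all open slots labelled $Q$.

The singletons give full column rank. Every agent feeds every new agent. Every old agent with support $Q$ can be reached from the new agent with support $Q$, through agents with that support. Hence $\mathbb N$ and all $\mathbb N_k$ are strongly connected.

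For the last assertion, complete the wiring consisting of one agent with all slots open, and apply Lemma 1(a) with $w=0$. ∎

**Lemma 3.** *For every test role $(M;g,f)$, one has $\rho\big((I+T_2)/2\big)<1$. In particular, $I-T_2$ is invertible.*

**Proof of Lemma 3:** Take one agent with this role. Let it feed its own second slot, and leave its first slot open. Add new agents as in Lemma 2, but only for those $Q\in\mathcal P$ which are disjoint from $f\setminus g$. The set $g$ is among these, so the first slot gets fed.

The resulting wiring is admissible. If $Ax=0$, the singletons force $x$ to vanish outside $f\setminus g$. In particular $x$ vanishes somewhere on $f$, and then $Mx=0$ gives $x|_f=0$. So $A$ has full column rank. An unknown in $f\setminus g$ has only one user. The new agents all feed one another, and the original agent both feeds and is fed by the new agent with support $g$. This gives the remaining connectivity conditions.

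Put weight $\zeta$ on the original agent's second slot and weight $0$ on all other slots. By Lemma 1(a), $I-\zeta T_2$ is invertible when $|\zeta|<1$ or $\zeta=1$. Every eigenvalue $\lambda$ of $T_2$ therefore satisfies $|\lambda|\le1$ and $\lambda\ne1$. Hence $|1+\lambda|<2$. ∎

Fix a link $g$. A *circuit from $g$ to $f$* is an acyclic wiring of agents with test roles, together with two choices. Some open first slots labelled $g$, possibly none, are declared *inputs*, and one agent with support $f$ is declared the *output*. Set $b=0$, apply the same message $\eta$ to all inputs, and apply zero to the other open slots. By (3), the output's steady-state message is $X\eta$ for a matrix $X$, called the *gain* of the circuit.

**Lemma 4.** *Products of gains of circuits from $g$ to $g$ are again such gains. Every such gain satisfies $\rho(X)\le1$.*

**Proof of Lemma 4:** For the first assertion, let the output of one circuit feed all inputs of the other.

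For the second, suppose that $X\eta=\lambda\eta$ with $\eta\ne0$ and $|\lambda|>1$. Let the circuit's output feed its own inputs. No own slot is affected, so Lemma 2 completes the result to an admissible wiring. Put weight $1/\lambda$ on the inputs, weight $1$ on the circuit's internal connections, and weight $0$ on all other slots.

The circuit's steady state under input $\eta$, with the new agents at zero, is a steady state of this weighted wiring. It is nonzero, because the output message is $\lambda\eta$. This contradicts Lemma 1(a). ∎

**Proof of Proposition 1:** We build a wiring in levels. Level $0$ has one agent for each role in $\mathcal S$, with all slots open. Level $h+1$ has one agent for each role in $\mathcal S$ and each way of feeding its slots from agents of level at most $h$. Stop at level $\Lambda=1+\sum_Qp_Q$, and complete the wiring by Lemma 2.

By Lemma 1(b), when $b=Ax$ the steady-state message of agent $i$ is $U_ix$ for some matrix $U_i$, and its estimate is exact. Let $\mathcal K_Q^h$ be the sum of the ranges of $U_i-U_j$, taken over all agents $i,j$ with support $Q$ and level at most $h$. These spaces increase with $h$, and their total dimension is less than $\Lambda$. So there is an $h<\Lambda$ with $\mathcal K_Q^h=\mathcal K_Q^{h+1}$ for all $Q$. Call this space $\mathcal K_Q$.

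All agents with support $Q$ and level at most $h+1$ induce the same map $\mathbb R^n\to V_Q$. Define $Z_Q$ to be that map.

Fix $\sigma\in\mathcal S$ with support $Q$, a slot $s$, and agents $j,j'$ with support $Q_s$ and level at most $h$. Level $h+1$ contains agents $i,i'$ with role $\sigma$ whose slot $s$ is fed by $j$ and $j'$ respectively, and whose other slots are fed identically. Their estimates are equal. By (3),
$$T_s(U_j-U_{j'})=U_i-U_{i'},\qquad O_s(U_j-U_{j'})=0 .$$
Hence $T_s\mathcal K_{Q_s}\subset\mathcal K_Q$ and $O_s\mathcal K_{Q_s}=0$. Equations (3) for agent $i$ now give (4).

Finally, the level-$0$ agent with role $\sigma$ has steady-state message $Lz+JMx$, where $z\in\mathbb R^{d_\sigma}$ is linear in $x$. This gives the bound on $\operatorname{rank}Z_Q$. ∎

**Proof of Proposition 2:** We work on the quotient spaces $V_f$. The spectral bounds of Lemmas 3 and 4 pass to these quotients.

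For a test role $(M;g,f)$, put $S=(I-T_2)^{-1}T_1$. Equations (4) give
$$Mx=0\ \Longrightarrow\ Z_fx=SZ_gx, \tag{5}$$
$$Mx=0\text{ and }Z_gx=0\ \Longrightarrow\ Z_fx=0\text{ and }x|_f=0. \tag{6}$$
Suppose, for a contradiction, that the encoding of some link annihilates a vector $\xi\ne0$.

*Step 1: Choice of an edge and a reference vector.* There are a link $g$ and an edge $e$ meeting $g$ such that
$$Z_g\xi=0,\qquad a\xi\ne0\ \text{ for all four test rows $a$ of $e$}. \tag{7}$$
Otherwise (6) could be applied repeatedly, from the original link to every edge of the tree, and would give $\xi=0$. Fix such $g$ and $e$.

In the plane of the two unknowns of $e$, take a line parallel to $\xi|_e$ which misses the origin. By (7), it meets the kernels of the four test rows in four distinct points. Name the rows $a_1,\dots,a_4$ in the order of these points along the direction $\xi|_e$.

Let $v|_e$ be the second point. Extend it to $v\in\mathbb R^n$ by making $v$ constant on each of the two components of the tree with $e$ removed. Then $v\ne0$, and there are numbers
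$$s_1<s_2=0<s_3<s_4\quad\text{with}\quad a_j(v+s_j\xi)=0,\qquad j=1,\dots,4. \tag{8}$$
For each link $f$, let $M_f$ be the test matrix which uses $a_2$ on $e$, if $e\subset f$, and uses $c=1$ on every other edge in $f$. Then $M_fv=0$.

Put $y=Z_gv$. We have $y\ne0$, since otherwise repeated use of (6) would give $v=0$.

*Step 2: Messages which can be produced from $y$.* Let $\Omega_f\subset V_f$ be the closed convex hull of the vectors $Xy$, where $X$ runs over the gains of circuits from $g$ to $f$. A circuit without inputs shows that $0\in\Omega_f$.

Let $(M;f',f)$ be a test role. Suppose that either $\eta_1\in\Omega_{f'}$, or $f'=g$ and $\eta_1=y$. Then
$$T_1\eta_1+T_2\eta_2\in\Omega_f\qquad\text{for all }\eta_2\in\Omega_f. \tag{9}$$
For outputs of circuits, this follows by letting those circuits feed a new agent with the given role. In the case $\eta_1=y$, the first slot of the new agent is made an input. The general case follows by taking convex combinations and limits.

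Starting from $0$, iterate the map
$$\eta\mapsto\tfrac12\big(\eta+T_1\eta_1+T_2\eta\big).$$
The iterates stay in $\Omega_f$ by (9) and convexity. By Lemma 3 they converge to $S\eta_1$. Hence $S\eta_1\in\Omega_f$.

We apply this together with (5) in two ways. Starting from $y$ and passing from link to link with the matrices $M_f$, we get
$$Z_fv\in\Omega_f\qquad\text{for every link }f. \tag{10}$$
Also, $y=Z_g(v+s_j\xi)$ by (7). Using the role $(a_j;g,e)$ and (8), we get
$$Z_e(v+s_j\xi)\in\Omega_e,\qquad j=1,\dots,4. \tag{11}$$

*Step 3: A supporting functional.* Call a linear functional $\psi$ on $V_f$ *tight* if
$$\psi(\eta)\le\psi(Z_fv)\qquad\text{for all }\eta\in\Omega_f .$$
The zero functional is tight, and sums of tight functionals are tight. We claim that there is a tight functional $\varphi$ on $V_g$ with $\varphi(y)\ge1$.

Consider the finite sums $Y=\sum_j\theta_jX_j$, where the $X_j$ are gains of circuits from $g$ to $g$ and the $\theta_j$ are real with $\sum_j|\theta_j|\le1$. By Lemma 4, each power $Y^t$ is again such a sum, and $|\operatorname{tr}Y^t|\le\dim V_g$. The trace test gives $\rho(Y)\le1$.

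The set $\Gamma$ of all vectors $Yy$ is convex and symmetric. Since $y\ne0$, it contains no vector $\lambda y$ with $\lambda>1$. Its closure contains $\Omega_g$, so $y\in\operatorname{span}\Gamma$ by (10). The Minkowski functional $\mu$ of $\Gamma$ is therefore a seminorm on $\operatorname{span}\Gamma$ with $\mu(y)\ge1$.

By the Hahn–Banach theorem, there is a linear functional $\varphi$ on $V_g$ with $\varphi(y)=\mu(y)$ and $\varphi\le\mu$ on $\operatorname{span}\Gamma$. On $\Omega_g$ we then have $\varphi\le1\le\varphi(y)$, which proves the claim.

*Step 4: Tight functionals ignore residuals.* Let $(M;f',f)$ be one of the roles $(M_f;f',f)$, or the role $(a_3;e,e)$. We claim that for every tight $\psi$ on $V_f$,
$$\psi(HMv)=0,\qquad\text{and}\qquad \psi T_1\text{ and }\psi T_2\text{ are tight}. \tag{12}$$

The first assertion is immediate when $M=M_f$. Consider the role $(a_3;e,e)$, for which $H$ is a single vector. By (11) and tightness, $s_j\psi(Z_e\xi)\le0$ for all $j$. Since $s_1<0<s_4$, it follows that $\psi(Z_e\xi)=0$.

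Now feed both slots with $Z_e(v+s_j\xi)$. By (4), (8), (9) and (11),
$$(T_1+T_2)Z_e(v+s_j\xi)=Z_e(v+s_j\xi)-(s_j-s_3)(a_3\xi)H\ \in\ \Omega_e .$$
Tightness and $\psi(Z_e\xi)=0$ give
$$(s_j-s_3)(a_3\xi)\,\psi(H)\ge0,\qquad j=1,\dots,4 .$$
Since $s_1<s_3<s_4$ and $a_3\xi\ne0$, we obtain $\psi(H)=0$. This proves the first assertion of (12).

For each of the roles considered, (4) now gives
$$\psi(T_1Z_{f'}v)+\psi(T_2Z_fv)=\psi(Z_fv).$$
If $\eta\in\Omega_{f'}$, then $T_1\eta+T_2Z_fv\in\Omega_f$ by (9) and (10). Tightness of $\psi$ yields $\psi(T_1\eta)\le\psi(T_1Z_{f'}v)$, so $\psi T_1$ is tight. Varying the second slot instead shows that $\psi T_2$ is tight.

*Step 5: A wiring on which the residual cannot be ignored.* Take one agent with role $(M_f;f',f)$ for each ordered pair of links which meet, including the pairs with $f'=f$. Add one agent with role $(a_3;e,e)$. Join the agents of each support in a directed ring through their second slots. Feed each first slot from any agent with the required support.

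The rings of two links which meet are joined in both directions. Hence $\mathbb N$ and all $\mathbb N_k$ are strongly connected. If $Ax=0$, then the rows $a_2$ and $a_3$ force $x|_e=0$, and the remaining edges force $x=0$. So the wiring is admissible.

Let $\mathbf T$ be the block matrix whose $(i,j)$ block is the sum of the matrices $T_s$ over the slots of $i$ fed by $j$. By Lemma 1(a) with all weights equal to $1$, the matrix $I-\mathbf T$ is invertible. It remains invertible on the quotient $\bigoplus_iV_{R_i}$.

Let $\mathbf u$ be the stack of the vectors $Z_{R_i}v$. Let $\mathbf h$ be the stack of the vectors $H_iA_iv$, where $H_i$ is the matrix $H$ of agent $i$. By (4),
$$\mathbf u=\mathbf T\mathbf u+\mathbf h .$$
Let $\Psi$ be the functional which applies $\varphi$ to the component of one agent with support $g$. All components of $\Psi$ are tight. By (12) and induction, all components of $\Psi\mathbf T^t$ are tight, and $\Psi\mathbf T^t\mathbf h=0$, for every $t\ge0$.

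By the Cayley–Hamilton theorem, $(I-\mathbf T)^{-1}$ is a polynomial in $\mathbf T$. Therefore
$$1\le\varphi(y)=\Psi\mathbf u=\Psi(I-\mathbf T)^{-1}\mathbf h=0,$$
which is a contradiction. ∎

**Proof of Theorem 2:** Read "steady state" as "$\tau$-periodic solution", and collect an agent's messages over one period into a single vector. Let $p_Q$ now denote the length of this vector.

In Lemma 1, let $\Phi(w)$ be the transition matrix over one period. It is polynomial in $w$, and its fixed vectors correspond to the periodic solutions with $b=0$. The proof of the lemma is unchanged, because a periodic estimate which converges to $x|_{R_i}$ equals $x|_{R_i}$ at all times.

Taking $w=0$ as in Lemma 2 shows that an agent with a proper role has a unique periodic response to periodic inputs and constant $b_i$. This response is linear, so (3) holds for the collected messages and the estimate at the start of the period. Apart from the bound involving $d_\sigma$, which is not needed here, the remaining proofs use the dynamics only through Lemma 1 and (3). They give $p_R\ge n$.

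For the upper bound, divide the message in (2) into $\tau$ possibly empty pieces, each of length at most $\lceil n/\tau\rceil$. During a period, each agent holds $z_i$ fixed, broadcasts one piece per step, and records the pieces it receives, overwriting the previous records. At the end of the period it applies the update (2). This is a $\tau$-periodic linear algorithm, and sampled once per period it coincides with (2). Hence it is valid. ∎
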